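\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\PD}{\mathcal{P}}

\title{A short proof that second order conditions\\ decompose smooth functions as sums of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a non-negative $C^p$ function $f$ on a $d$-dimensional manifold, whose zeros form a sub-manifold along which the Hessian is positive in every non-tangent direction. Marteau-Ferey, Bach and Rudi showed that $f$ is a locally finite sum of squares of $C^{p-2}$ functions. We give a short proof of their theorem. On an open set of $\R^d$, it consists in writing $f$ as a positive definite quadratic form in $(f,\nabla f)$, with variable coefficients. Taylor's formula gives such forms locally, averaging gives a global one, and a Cholesky factorization gives the squares. The proof does not use the Morse lemma, and it treats all sets of zeros alike, whether or not they are connected, compact or discrete. It also shows that $d+1$ squares suffice on every manifold. This bound is optimal and answers a question of the same authors.
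\end{abstract}

\section{Introduction}

A decomposition as a sum of squares certifies that a function is non-negative. Kernel methods for global optimization search for such certificates, and their rates of convergence depend on the smoothness of the functions being squared \cite{RMB}. The obvious choice $\sqrt f$ is usually not differentiable at the zeros of $f$. In dimension at least four, some non-negative $C^\infty$ functions are not even locally finite sums of squares of $C^2$ functions \cite{BBCP}. An assumption at the zeros is therefore needed. Marteau-Ferey, Bach and Rudi \cite{MBR} showed that a natural second order assumption is enough, and the purpose of this paper is to prove their theorem more simply.

\subsection*{Problem setting}

Throughout, $p\geq2$ and $d\geq1$ are integers, and $M$ is a $d$-dimensional manifold of class $C^p$ (Hausdorff, second-countable, without boundary), for instance an open set of $\R^d$. We fix a non-negative $f\in C^p(M)$ and set $\Z=f^{-1}(0)$. Each $z\in\Z$ is a minimizer, so $df(z)=0$, and the Hessian $H_f(z)$ is a well-defined positive semi-definite form on $T_zM$.

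Following \cite{MBR}, $f$ satisfies the \emph{normal Hessian condition} (NHC) at $z\in\Z$ if there is a $C^1$ sub-manifold $N$ of $M$ with $z\in N\subset\Z$ and
\begin{equation}\label{eq:nhc}
H_f(z)[\xi,\xi]>0\qquad\text{for all }\xi\in T_zM\setminus T_zN.
\end{equation}
The \emph{global} NHC means that this holds at every zero. The \emph{strict Hessian condition} is the special case where $H_f(z)$ is positive definite at every zero, so that $N=\{z\}$ can be used.

\subsection{Intuition and previous results}

The result to be proved is the following.

\begin{theorem}[Theorems 1.2, 2.8 and 3.9 of \cite{MBR}]\label{thm:mbr}
Under the global NHC, $\Z$ is a $C^{p-1}$ sub-manifold, and $f=\sum_{i\in I}f_i^2$ for an at most countable family of functions $f_i\in C^{p-2}(M)$ with locally finite supports. If $\Z$ is compact, $I$ can be chosen finite. Under the strict Hessian condition, $\Z$ is discrete and one can have $|I|\leq d+1$.
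\end{theorem}

The components of $\Z$ may have different dimensions. The proof in \cite{MBR} first establishes a Morse lemma with parameters. It then shows that the graph of partial minimizers produced by this lemma coincides with $\Z$, which gives local squares. These are glued along each component of $\Z$, the components are separated by disjoint open sets, and a second gluing follows. The three conclusions are obtained separately.

Squares are awkward to glue because the equation $f=\|F\|^2$ is not linear in $F$. We instead fix a suitable map $u:M\to\R^n$ in advance and solve
\begin{equation}\label{eq:form}
f=u^\top A\,u,\qquad A\succ0,
\end{equation}
for a matrix-valued function $A$. Any average of solutions is a solution, so it is enough to solve \eqref{eq:form} locally. Factoring $A$ at the very end gives $n$ squares.

The quadratic case suggests what $u$ should be. If $f(x)=\frac12x^\top Hx$ with $H\succeq0$, and $P$ is the orthogonal projection onto $\ker H$, then
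\[
f=\tfrac12\,\nabla f^\top(H+P)^{-1}\nabla f .
\]
The matrix is positive definite even when $H$ is singular. A general $f$ may have critical points outside $\Z$, so we add one coordinate and take $u=(f,\nabla f)$.

\subsection*{Contribution}

This approach leads to a single statement.

\begin{theorem}\label{thm:main}
Under the global NHC, $\Z$ is a $C^{p-1}$ sub-manifold with $T_z\Z=\ker H_f(z)$ for all $z\in\Z$, and there are $f_1,\dots,f_{d+1}\in C^{p-2}(M)$ such that
\[
f=f_1^2+\dots+f_{d+1}^2 .
\]
\end{theorem}

Theorem~\ref{thm:main} contains every assertion of Theorem~\ref{thm:mbr}; under the strict Hessian condition, $\Z$ has dimension zero and so is discrete. It also answers the first question of \cite[Section~5]{MBR}, which asks, in the compact case, for a number of squares depending only on $d$. The bound $d+1$ is optimal for $p\geq3$ (Example~\ref{ex:sphere}).

There are two simplifications. Locally, we expand $f$ from the sub-manifold $N$ that the hypothesis provides. No second graph has to be constructed and identified with $\Z$, and no normal form is needed. Globally, one average replaces the two gluings, the separation of components and the three cases. This is the whole proof on open sets of $\R^d$. On a manifold, a dimension count supplies a substitute for $\nabla f$. That count is needed only for the uniform bound (Remark~\ref{rem:direct}).

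\subsection*{Background}

\paragraph{Local decompositions.}
Writing a Taylor remainder as a quadratic form and factoring it is the classical idea behind the Morse lemma \cite[Section~2]{Milnor}, \cite[Lemma~C.6.1]{Hormander}. It is used for isolated zeros in \cite{RMB}, and it enters \cite{DP,MBR} through that lemma. For manifolds of critical points, the corresponding normal form is the Morse--Bott lemma \cite{BH,Feehan}. Our local lemma keeps only the elementary core of these arguments, together with Hadamard's division lemma, and is proved in full.

\paragraph{Global decompositions.}
The papers \cite{DP,MBR} glue local squares with partitions of unity whose squares sum to one. Boumal, Criscitiello and Rebjock \cite{BCR} obtain $\operatorname{codim}\Z$ squares under stronger assumptions: $f$ is $C^\infty$ and satisfies a global Polyak--\L{}ojasiewicz inequality on a complete contractible manifold. Averaging positive definite forms under a linear constraint is a familiar way to build Riemannian metrics; Brooks and Maas \cite{BM} use it to realize a vector field as a gradient. For polynomials, second order conditions are exploited through the square of the ideal of the zeros in \cite{BSS}. Our dimension count is the standard general position argument which generates a vector bundle of rank $r$ over a $k$-manifold by $k+r$ sections. It goes back in spirit to Whitney's projections \cite{Hirsch} and to Kronecker's description of algebraic sets by $d+1$ equations (see \cite{EE}). What is new here, to our knowledge, is the use of \eqref{eq:form} to prove Theorem~\ref{thm:mbr}, and the resulting bound.

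\subsection*{Organisation of the work}

Section~\ref{sec:euclid} states the local lemma, solves \eqref{eq:form} and settles the Euclidean case. Section~\ref{sec:manifold} treats manifolds. The local lemma is proved in Section~\ref{sec:local}, and Section~\ref{sec:discussion} discusses the result.

\section{Decomposition through a quadratic form (Euclidean case)}\label{sec:euclid}

In this section the reader may think of $M$ as an open set of $\R^d$. Lemma~\ref{lem:local} and Theorem~\ref{thm:form} are stated for any $M$, since their proofs are the same and they will be used again.

\subsection*{Definitions and notations}

We write $\PD_n$ for the convex set of symmetric positive definite $n\times n$ matrices. Blocks of size zero are allowed. We use three textbook facts.
\begin{itemize}
\item \emph{Graphs.} Near each of its points, and after a permutation of the coordinates, a $C^1$ sub-manifold of $\R^d$ is the graph of a $C^1$ map. The graph of a $C^k$ map is a $C^k$ sub-manifold \cite[Theorem~1.21]{Lafontaine}.
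\item \emph{Partitions of unity.} For any open cover $(U_j)$ of $M$, there are $C^p$ functions $\chi_j\geq0$ with locally finite supports, $\operatorname{supp}\chi_j\subset U_j$ and $\sum_j\chi_j=1$ \cite[Chapter~2]{Hirsch}. The product of $\chi_j$ with a $C^k$ function on $U_j$, $k\leq p$, extends by zero to a $C^k$ function on $M$.
\item \emph{Cholesky factorization.} Each $A\in\PD_n$ equals $R^\top R$ for a unique upper triangular $R$ with positive diagonal. The map $A\mapsto R$ is $C^\infty$, since it is computed by arithmetic operations and square roots of positive numbers.
\end{itemize}

\subsection{Local decomposition}

Let $N\subset\Z$ be a $C^1$ sub-manifold containing $z$. In a chart, $\nabla f$ vanishes on $N$, and differentiating along curves in $N$ gives $T_zN\subset\ker H_f(z)$. As $H_f(z)$ is positive semi-definite, \eqref{eq:nhc} is therefore equivalent to
\begin{equation}\label{eq:kernel}
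\ker H_f(z)=T_zN .
\end{equation}
It is also equivalent to the other forms used in \cite{MBR}: $H_f(z)$ has rank $d-\dim T_zN$, or is positive definite on a complement of $T_zN$.

\begin{lemma}[Local decomposition]\label{lem:local}
Assume the NHC at $z$, with $N$ of codimension $r$. There are a chart $(x,y)$, identifying an open neighborhood $U$ of $z$ with $V\times W\subset\R^r\times\R^{d-r}$, and a map $\varphi\in C^{p-1}(W,V)$ such that, with $v(x,y)=x-\varphi(y)$:
\begin{itemize}
\item[(i)] $\Z\cap U=N\cap U=\{v=0\}$;
\item[(ii)] $f=v^\top Bv$ on $U$, for some $B\in C^{p-2}(U,\PD_r)$;
\item[(iii)] any $u\in C^{p-1}(U,\R^n)$ vanishing on $\Z\cap U$ can be written $u=Ev$, with $E\in C^{p-2}(U,\R^{n\times r})$ and $E(z)=\partial_xu(z)$.
\end{itemize}
\end{lemma}

The proof is Taylor's formula in the variable $x$; see Section~\ref{sec:local}. By (i) and \eqref{eq:kernel}, the global NHC implies that $\Z$ is a $C^{p-1}$ sub-manifold with $T_z\Z=\ker H_f(z)$. This is the first assertion of Theorem~\ref{thm:main}.

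\begin{remark}\label{rem:local}
Factoring $B=R^\top R$ gives $f=\|Rv\|^2$ on $U$, a sum of $r$ squares of $C^{p-2}$ functions. If $N$ is $C^k$, then $\Z\cap U$ is $C^{\max(k,p-1)}$ by (i). This recovers the local result \cite[Theorem~2.3]{MBR}.
\end{remark}

\subsection{Global decomposition}

From here to the end of Section~\ref{sec:manifold}, we assume the global NHC.

\begin{definition}[Defining map]
A map $u\in C^{p-1}(M,\R^n)$ is a \emph{defining map} for $\Z$ if $u^{-1}(0)=\Z$ and $\ker du(z)=T_z\Z$ for all $z\in\Z$. The differential $du(z)$ need not be surjective.
\end{definition}

\begin{theorem}\label{thm:form}
If $u:M\to\R^n$ is a defining map for $\Z$, then $f=u^\top Au$ for some $A\in C^{p-2}(M,\PD_n)$. Consequently, $f$ is a sum of $n$ squares of functions in $C^{p-2}(M)$.
\end{theorem}

\begin{proof}
\emph{Step 1: local solutions.} On $M\setminus\Z$, take $A=f\,\|u\|^{-2}I_n$. Near $z\in\Z$, write $f=v^\top Bv$ and $u=Ev$ as in Lemma~\ref{lem:local}. A non-zero vector $(\eta,0)$ is not tangent to the graph $x=\varphi(y)$, so $E(z)=\partial_xu(z)$ is injective. Append $n-r$ constant columns to $E$ to obtain a square matrix $G$ which is invertible at $z$, hence near $z$. There $G^{-1}u=(v,0)$, so
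\[
A=G^{-\top}\begin{pmatrix}B&0\\0&I_{n-r}\end{pmatrix}G^{-1}
\]
is positive definite, of class $C^{p-2}$, and satisfies $u^\top Au=v^\top Bv=f$.

\emph{Step 2: averaging.} We now have an open cover $(U_j)$ of $M$ with a solution $A_j$ on each $U_j$. Take a partition of unity $(\chi_j)$ for this cover and set $A=\sum_j\chi_jA_j$. Then $A\in C^{p-2}(M,\PD_n)$ and $u^\top Au=\sum_j\chi_jf=f$. The Cholesky factorization $A=R^\top R$ gives $f=\|Ru\|^2$, with $Ru\in C^{p-2}(M,\R^n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for an open set of $\R^d$]
The $C^{p-1}$ map $u=(f,\nabla f):M\to\R^{d+1}$ vanishes exactly on $\Z$, where $\ker du(z)=\ker H_f(z)=T_z\Z$. Apply Theorem~\ref{thm:form}.
\end{proof}

\section{Global decomposition for functions on manifolds}\label{sec:manifold}

On a manifold, the partial derivatives of $f$ exist only in charts. We combine them, one at a time, into a single map with values in $\R^d$. We need one more fact: the image of a $(d-1)$-dimensional manifold under a $C^1$ map into $\R^d$ has measure zero. This is the elementary case of Sard's theorem, and holds because the map is locally Lipschitz \cite[Chapter~3]{Hirsch}.

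\subsection{Combining equations of the set of zeros}

\begin{lemma}[Absorbing one equation]\label{lem:absorb}
Let $p\geq3$, and let $g\in C^{p-1}(M,\R^d)$ and $h\in C^{p-1}(M,\R)$ vanish on $\Z$. There is $a\in\R^d$ such that
\[
\ker d(g+ah)(z)=\ker dg(z)\cap\ker dh(z)\qquad\text{for all }z\in\Z .
\]
\end{lemma}

\begin{proof}
The equality can fail only if
\begin{equation}\label{eq:bad}
a=-\frac{dg(z)\xi}{dh(z)\xi}\qquad\text{for some $z\in\Z$ and $\xi\in T_zM$ with $dh(z)\xi\neq0$.}
\end{equation}
The quotient is unchanged if we rescale $\xi$ or add to it a vector of $T_z\Z$. In a chart of Lemma~\ref{lem:local}, we may thus take $z=(\varphi(y),y)$ and $\xi=(\eta,0)$ with $\|\eta\|=1$. The quotient is then a $C^1$ function of $(y,\eta)$ on an open subset of $W\times S^{r-1}$, which has dimension $d-1$ (or is empty, if $r=0$). Countably many such charts cover $\Z$, so the vectors \eqref{eq:bad} form a set of measure zero. Choose $a$ outside it.
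\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The assertion on $\Z$ was obtained after Lemma~\ref{lem:local}. If $p=2$, the continuous function $\sqrt f$ gives the decomposition, so let $p\geq3$.

Cover $M$ by countably many charts $U_j$, with a partition of unity $(\chi_j)$. List as $h_1,h_2,\dots$ the functions $\chi_j\partial_kf$, $1\leq k\leq d$, where the derivative is taken in the chart $U_j$. They are $C^{p-1}$, vanish on $\Z$, and have locally finite supports. At $z\in\Z\cap U_j$, the differential of $\chi_j\partial_kf$ is $\chi_j(z)H_f(z)[\partial_k,\cdot\,]$. Since some $\chi_j(z)$ is positive,
\[
\bigcap_i\ker dh_i(z)=\ker H_f(z)=T_z\Z .
\]
Starting from $g_0=0$, define $g_i=g_{i-1}+a_ih_i$ with $a_i\in\R^d$ given by Lemma~\ref{lem:absorb}. By induction, $\ker dg_i(z)=\bigcap_{l\leq i}\ker dh_l(z)$ for all $z\in\Z$. Near any point, $g=\sum_ia_ih_i$ coincides with all sufficiently late partial sums $g_i$. Hence $g$ is $C^{p-1}$, vanishes on $\Z$, and satisfies $\ker dg(z)=T_z\Z$ there. Thus $(f,g):M\to\R^{d+1}$ is a defining map, and Theorem~\ref{thm:form} applies.
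\end{proof}

\begin{remark}[Without the uniform bound]\label{rem:direct}
If only Theorem~\ref{thm:mbr} is wanted, one can conclude directly from Remark~\ref{rem:local}, with a single normalized partition of unity of the kind used in \cite{DP,MBR}. Cover $\Z$ by open sets $U_j$, $j\geq1$, on which $f=\|F_j\|^2$ with $F_j\in C^{p-2}(U_j,\R^d)$. Countably many suffice, and finitely many if $\Z$ is compact. Add $U_0=M\setminus\Z$ with $F_0=\sqrt f$, take a partition of unity $(\chi_j)$, and set $\theta_j=\chi_j/(\sum_l\chi_l^2)^{1/2}$. Then $f=\sum_j\|\theta_jF_j\|^2$, and the sum is locally finite. If $\Z$ is discrete, take one $U_j$ per zero, inside the open ball whose radius is half the distance to the other zeros, for a metric inducing the topology of $M$. These sets are disjoint, so $f=(\theta_0F_0)^2+\|\sum_{j\geq1}\theta_jF_j\|^2$, which is a sum of $d+1$ squares.
\end{remark}

\begin{example}[$d$ squares are not enough]\label{ex:sphere}
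On $S^d\subset\R^{d+1}$, the function $f=1-x_{d+1}$ vanishes only at the north pole. In the chart $w=(x_1,\dots,x_d)$ it equals $\frac12\|w\|^2+o(\|w\|^2)$, so the strict Hessian condition holds. Suppose that $f=\|F\|^2$ with $F\in C^1(S^d,\R^d)$. Then $F=Lw+o(\|w\|)$ with $L^\top L=\frac12I_d$. On a small sphere $\|w\|=\varepsilon$, the map $F/\|F\|$ is therefore homotopic to a homeomorphism onto $S^{d-1}$. It is also null-homotopic, because it extends to the complementary cap, a disc on which $F$ does not vanish. This is impossible, since $S^{d-1}$ is not contractible.
\end{example}

\section{Proof of the local decomposition}\label{sec:local}

It remains to prove Lemma~\ref{lem:local}.

\begin{proof}
\emph{Step 1: choosing the chart.} Take any chart around $z$, and order its coordinates as $(x,y)\in\R^r\times\R^{d-r}$ so that, near $z$, $N$ is a $C^1$ graph $x=\varphi(y)$. Non-zero vectors $(\eta,0)$ are not tangent to this graph, so \eqref{eq:nhc} gives $\nabla^2_{xx}f(z)\succ0$. Choose a product of open balls $U=V\times W$ centered at $z$ on which $\nabla^2_{xx}f\succ0$. Shrink $W$ so that $\varphi$ is defined on $W$ and $\varphi(W)\subset V$.

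\emph{Step 2: regularity of $\varphi$.} The graph consists of minimizers, so $\nabla_xf(\varphi(y),y)=0$. Differentiating gives
\[
d\varphi(y)=-\big[(\nabla^2_{xx}f)^{-1}\nabla^2_{xy}f\big](\varphi(y),y).
\]
If $\varphi$ is $C^k$ with $1\leq k\leq p-2$, the right-hand side is $C^k$, so $\varphi$ is $C^{k+1}$. Hence $\varphi$ is $C^{p-1}$.

\emph{Step 3: Taylor's formula.} For $(x,y)\in U$, the segment $\gamma_t=(\varphi(y)+t\,v(x,y),\,y)$, $0\leq t\leq1$, lies in $U$ and ends at $(x,y)$. The functions $f$, $\nabla_xf$ and $u$ vanish at $\gamma_0\in N$. Therefore $f=v^\top Bv$ and $u=Ev$, where
\[
B=\int_0^1(1-t)\,\nabla^2_{xx}f(\gamma_t)\,dt\succ0,
\qquad
E=\int_0^1\partial_xu(\gamma_t)\,dt .
\]
Both integrands are $C^{p-2}$ in $(t,x,y)$, so $B$ and $E$ are $C^{p-2}$. At $z$ the segment is constant, so $E(z)=\partial_xu(z)$. This proves (ii) and (iii). Finally, $B\succ0$ gives the last inclusion in
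\[
\{v=0\}\subset N\cap U\subset\Z\cap U\subset\{v=0\},
\]
which proves (i).
\end{proof}

\section{Discussion and possible extensions}\label{sec:discussion}

The proof separates two tasks: finding equations for $\Z$, and writing $f$ as a positive definite form in these equations. The second is a convex problem and can always be solved, so the number of squares is controlled by the first. In particular, Theorem~\ref{thm:form} improves on $d+1$ whenever $\Z$ has a shorter defining map. For example, if $\Z$ is the graph of a $C^{p-1}$ map $T$ in a product of open sets $X\times Y\subset\R^m\times\R^r$, then $u(x,y)=y-T(x)$ gives $r$ squares on all of $X\times Y$.

We have not addressed two questions. The first is whether the loss of two derivatives can be reduced; here it comes from the matrices $B$ and $E$. The second, which matters for rates of convergence, is to bound the derivatives of the $f_i$. On open sets of $\R^d$, this reduces to bounding the derivatives of $f$ and $A$ from above and the smallest eigenvalue of $A$ from below.

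\end{document}
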